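# Hardness of Approximating Optimal Weighted Maxmin Shares of Indivisible Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

Aziz, Chan and Li introduced optimal weighted maxmin share (OWMMS) fairness for additive chores and gave a polynomial-time $(4+\epsilon)$-approximation, which can be improved to $2+\epsilon$. We show how much further improvement is ruled out if $\mathrm P\ne\mathrm{NP}$. No factor below $(1+\sqrt3)/2\approx1.366$ is achievable, even when there are only two share values and an exact WMMS allocation exists. When the shares are within a factor $r\le 12/11$ of each other, the approximation threshold is exactly $r$. The matching algorithm follows from known approximation schemes and, for large numbers of agents, ignores the shares. Finally, we prove unconditionally that the linear program behind the original algorithm has integrality gap at least $2e/(e+1)\approx1.462$.

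## 1 Introduction

Suppose that indivisible chores must be divided among agents who bear unequal shares of the responsibility. The weighted maxmin share (WMMS) of an agent is the cost she should accept, judging by the most balanced partition she can make with her own cost function. It may be impossible to meet all of these values at once.

Aziz, Chan and Li [2019] therefore proposed to relax them by the smallest common factor $\alpha^*\ge1$ that makes the given instance feasible. They called the resulting notion optimal WMMS (OWMMS). Their main algorithm, $\mathsf{LinPro}$, rounds a linear program and approximates OWMMS within $4+\epsilon$. They noted that better estimates of the WMMS values improve this factor, and Li, Wang and Xing [2025] state the resulting bound of $2+\epsilon$.

It is not clear from these results that any constant loss is needed. The problem resembles scheduling on unrelated machines, where factors below $3/2$ are NP-hard [Lenstra et al., 1990]. But scheduling reductions forbid assignments by making them expensive, and expensive chores raise an agent's WMMS. This obstacle is real: with equal shares, a recent theorem of Lin et al. [2026] yields a polynomial-time approximation scheme. We address the following question. *How closely can OWMMS be approximated in polynomial time, and how does the answer depend on the inequality of the shares?*

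### Contributions

Call the ratio of the largest share to the smallest the *spread* of an instance. Throughout, costs are additive and the number of agents is part of the input.

We first prove that it is NP-hard to approximate OWMMS within any constant below $(1+\sqrt3)/2$ (Theorem 1). This holds with two share values, with the WMMS values supplied, and under the promise that an exact WMMS allocation exists. We are not aware of an earlier constant-factor inapproximability result for OWMMS.

Then we determine the threshold when the shares are nearly equal. For spread at most $r$, where $1<r\le12/11$, every factor above $r$ is achievable in polynomial time and every factor below $r$ is NP-hard (Theorems 2 and 3). Thus the approximation scheme for equal shares does not survive any fixed amount of asymmetry.

Finally, we construct instances in which the linear program of $\mathsf{LinPro}$ is feasible at the exact WMMS values, although $\alpha^*$ is at least any prescribed constant below $2e/(e+1)$ (Theorem 4).

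## 2 Related Work

Most subsequent work on WMMS for chores bounds the largest possible value of $\alpha^*$. Aziz, Chan and Li [2019] placed it between $4/3$ and the number $n$ of agents. Wang, Li and Lu [2024] obtained an $O(\log n)$ bound and showed that the value for two agents is $(1+\sqrt3)/2$. Constant bounds were found by Li, Wang and Xing [2025] and by Seddighin and Seddighin [2025]. Nguyen, Elbassioni and Rothe [2026] narrowed the range to $[e,4.125]$.

These lower bounds concern existence. They do not limit approximations of OWMMS, whose benchmark already includes $\alpha^*$. For example, the two-agent case has an approximation scheme. For equal shares, the optimal relaxation was introduced by Aziz et al. [2017].

Our constructions use several earlier ideas. The encoding of three-dimensional matching is due to Lenstra, Shmoys and Tardos [1990]. Theorem 1 combines it with many copies of the two-agent example of Aziz, Chan and Li, with share ratio approaching the worst one found by Wang, Li and Lu. Theorem 2 uses a small set of items with two competing tight partitions, an idea familiar from the MMS counterexamples of Kurokawa et al. [2018] and Feige et al. [2021]. Theorem 4 adapts the layered instances of Li, Wang and Xing and of Nguyen, Elbassioni and Rothe.

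## 3 Preliminaries

### 3.1 Setting

There is a set $N$ of $n$ agents and a set $M$ of chores. Agent $i$ has an additive cost function $c_i\ge0$ with $c_i(M)>0$. She also has a weight $w_i>0$, and her share is $w_i/\sum_k w_k$. All numbers are rational. An allocation $X=\langle X_1,\dots,X_n\rangle$ is a partition of $M$ into possibly empty bundles.

Costs are the negatives of the valuations used by Aziz, Chan and Li. We do not normalize them, since rescaling an agent's costs changes none of the ratios below.

### 3.2 WMMS and OWMMS Fairness

The WMMS of agent $i$, expressed as a cost, is
$$\mu_i=w_i\min_{\langle P_1,\dots,P_n\rangle}\ \max_{k\in N}\frac{c_i(P_k)}{w_k}.$$
A partition $P$ is a *witness* for $i$ if $c_i(P_k)\le w_k$ for every position $k$. A witness shows that $\mu_i\le w_i$. Conversely, if every partition has a position $k$ with $c_i(P_k)\ge w_k$, then $\mu_i\ge w_i$. All our constructions satisfy $\mu_i=w_i$ for every agent.

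**Definition 1 (OWMMS).** The *ratio* of an allocation $X$ is $\max_i c_i(X_i)/\mu_i$. The OWMMS ratio $\alpha^*$ of an instance is the least $\alpha\ge1$ for which some allocation has ratio at most $\alpha$. An allocation is a *$\rho$-approximation to OWMMS* if its ratio is at most $\rho\alpha^*$.

Suppose that it is NP-hard to distinguish $\alpha^*=1$ from $\alpha^*\ge\beta$ on instances with known WMMS values. Then approximation within any $\rho<\beta$ is NP-hard, because we can run the algorithm and test whether its output has ratio below $\beta$. This argument uses the algorithm's guarantee only on instances with $\alpha^*=1$.

### 3.3 Triples and Jobs

An instance of three-dimensional matching (3DM) consists of disjoint sets $A,B,C$ of size $q$ and triples $T\subseteq A\times B\times C$. Deciding whether there is a *perfect matching*, that is, a set of $q$ disjoint triples, is NP-complete [Garey and Johnson, 1979]. We may assume that $q\ge2$ and that each $z\in C$ lies in $d_z\ge1$ triples.

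Create an *element job* for each member of $A\cup B$, and $d_z-1$ *dummy jobs* for each $z\in C$. There are
$$g=|T|+q$$
jobs, of which $2q$ are element jobs and $g-2q$ are dummy jobs. The *own* jobs of a triple $(x,y,z)$ are $x$, $y$ and the dummy jobs of $z$. All other jobs are *foreign* to it.

An assignment of all jobs to triples is *proper* if every triple receives only own jobs, and a triple with a dummy job receives no other job.

**Lemma 1 (Lenstra, Shmoys and Tardos).** *A proper assignment exists if and only if there is a perfect matching. In that case, there is one in which $q$ triples receive two element jobs each and all other triples receive one dummy job each.*

*Proof.* Given a perfect matching, give each matched triple its two element jobs. For each $z$, give its dummy jobs to the $d_z-1$ unmatched triples containing it.

Conversely, a proper assignment leaves exactly one triple without a dummy job for each $z$. These $q$ triples hold all $2q$ element jobs. They therefore cover $A$, $B$ and $C$. ∎

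Both reductions have two kinds of agents: *workers* of weight 1 and heavier *guards*. One worker corresponds to each triple and has that triple's own jobs. The remaining workers are *auxiliary*, and every job is foreign to them.

## 4 Hardness of Approximating OWMMS

We want foreign jobs to be too costly for a worker while her WMMS stays equal to 1. Her witness must then place those jobs in the positions of guards. The construction prevents the guards from actually taking them.

**Theorem 1.** *For every rational $\beta$ with $1<\beta<(1+\sqrt3)/2$, it is NP-hard to distinguish $\alpha^*=1$ from $\alpha^*\ge\beta$. This holds with two share values, spread $2\beta$, and known WMMS values.*

*Proof.* Given a 3DM instance, take $g$ guards of weight $2\beta$ and $g$ workers, $q$ of whom are auxiliary. The chores are the $g$ jobs and $g$ further chores called *duties*. Table 1 gives the costs.

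| Agent | Weight | Duty | Element job | Dummy job |
|---|---|---|---|---|
| Guard | $2\beta$ | $2\beta$ | $1$ | $1$ |
| Worker | $1$ | $\beta$ | $1/2$ if own, $\beta$ if foreign | $1$ if own, $\beta$ if foreign |

*Table 1: The instance for Theorem 1.*

We first compute the WMMS values. A guard obtains a witness by putting one duty in each guard position and one job in each worker position. Her total cost equals the total weight, so her WMMS is exactly $2\beta$.

A worker obtains a witness by putting one duty and one job in each guard position. Since $q\ge2$, she has a foreign job, so at least $g+1$ chores cost her $\beta$. Any partition puts two of these in one guard position, or one of them in a worker position. Her WMMS is therefore exactly 1.

If there is a perfect matching, give one duty to each guard and assign the jobs by Lemma 1. This allocation has ratio 1.

Conversely, consider an allocation with ratio below $\beta$. No worker receives a duty or a foreign job. No guard receives two duties, since $\beta<2$. Hence every guard has exactly one duty. A guard who also had a job would have ratio at least
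$$1+\frac1{2\beta}>\beta,$$
where the inequality follows from $\beta<(1+\sqrt3)/2$.

Thus every job goes to a worker for whom it is an own job. A dummy job together with another own job costs at least $3/2>\beta$, so the assignment is proper. By Lemma 1, there is a perfect matching. ∎

## 5 Nearly Equal Shares

Let $\tau(r)$ be the infimum of the factors within which OWMMS can be approximated in polynomial time on instances of spread at most $r$. We determine $\tau(r)$ for $r\le12/11$.

### 5.1 Ignoring the Shares

Write $\mathsf{MMS}_i=\min_P\max_k c_i(P_k)$ for the unweighted share. We use two known results.

* **[Lin et al., 2026, Theorem C.1]** For every fixed $\epsilon\in(0,1)$ and all sufficiently large $n$, an allocation of additive chores with $c_i(X_i)\le(1+\epsilon)\mathsf{MMS}_i$ for all $i$ can be computed in polynomial time.
* **[Horowitz and Sahni, 1976]** For a fixed number of unrelated machines and fixed $\eta>0$, the minimum makespan can be approximated within $1+\eta$ in polynomial time.

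**Lemma 2.** *For every $r\ge1$, $\tau(r)\le r$.*

*Proof.* Fix $\epsilon\in(0,1)$. In a partition defining $\mu_i$, bundle $k$ costs agent $i$ at most $(w_k/w_i)\mu_i\le r\mu_i$. Hence $\mathsf{MMS}_i\le r\mu_i$. For sufficiently large $n$, the first result gives ratio at most $(1+\epsilon)r\le(1+\epsilon)r\alpha^*$.

Otherwise $n$ is bounded by a constant. For each $i$, apply the second result with processing time $c_i(j)/w_k$ on machine $k$. This gives an estimate $\hat\mu_i\in[\mu_i,(1+\eta)\mu_i]$. Apply it again with processing time $c_i(j)/\hat\mu_i$ on machine $i$. The optimal makespan is at most $\alpha^*$, so the output has ratio at most $(1+\eta)^2\alpha^*$. Choose $\eta$ with $(1+\eta)^2\le1+\epsilon$. ∎

### 5.2 A Matching Lower Bound

Fix a rational $r\in(1,12/11]$, and give the guards weight $r$. Duties no longer help. A duty that a worker cannot take at ratio below $r$ fills an entire guard position in her witness, leaving no room for a job.

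Instead, we give each chore an integer *size*, used only in the analysis. At ratio below $r$, a worker will be able to hold total size at most 6, and a guard at most 7. The following example shows how room for jobs arises.

**Example.** Take two guards, one worker, and chores of sizes $4,4,4,2,2,2,1,1$. The allocation
$$\{4,2,1\},\quad\{4,2,1\},\quad\{4,2\}$$
fills all three agents to their size limits. The worker can also form the partition
$$\{4,4\},\quad\{4,1,1\},\quad\{2,2,2\}.$$
With the costs below, the first bundle costs her exactly $r$ and the other two cost at most 1. Her witness thus needs the larger capacity of only one guard position. An allocation with ratio below $r$ cannot imitate it, because nobody can take $\{4,4\}$.

We now describe the reduction. Take $2g$ guards and $2g+q$ workers, of whom $g+2q$ are auxiliary. The chores are the jobs and three kinds of *fillers*. Table 2 lists them, with $u=r^2/8$.

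| Chore | Number | Size | Guard's cost | Worker's cost |
|---|---|---|---|---|
| Large filler | $3g+2q$ | 4 | $4u$ | $r/2$ |
| Medium filler | $3g+3q$ | 2 | $2u$ | $1/3$ |
| Small filler | $2g$ | 1 | $r-6u$ | $r/2-1/3$ |
| Element job | $2q$ | 2 | $1-4u$ | $1/3$ if own, $r/2$ if foreign |
| Dummy job | $g-2q$ | 6 | $1$ | $1$ if own, $r$ if foreign |

*Table 2: The instance for Theorem 2.*

The total size is
$$26g+6q=7\cdot 2g+6\cdot(2g+q). \tag{1}$$
Note that every bundle of odd size contains a small filler.

**Lemma 3.** *A bundle costs a worker at least $r$ if it has size at least 7, or if it has size 6 and contains a foreign job.*

*Proof.* Every chore other than a large filler costs at least one sixth of its size. A small filler exceeds this bound by $(r-1)/2$.

We claim that every bundle of size at least 3 costs at least $r/2$. This is clear if it contains a large filler. Otherwise, a bundle of size at least 4 costs at least $2/3\ge r/2$. A bundle of size 3 contains a small filler and costs at least $1/2+(r-1)/2=r/2$.

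Now take a bundle of size at least 7. If it has no large filler, it costs at least $7/6\ge r$. If it has one, that filler costs $r/2$, and the claim applies to the rest.

Finally, take a bundle of size 6 with a foreign job. A foreign dummy job costs $r$ by itself. A foreign element job costs $r/2$, and the claim applies to the rest, which has size 4. ∎

**Lemma 4.** *A bundle of size at least 7 costs a guard at least $r$. It costs at least $r^2$ if it has size at least 8 or contains a job.*

*Proof.* Compare the cost of each chore with $u$ times its size. The excess is zero for large and medium fillers, $r-7u$ for small fillers, and $1-6u$ for jobs. These quantities are nonnegative because $r\le8/7$ and $r^2\le4/3$. Thus a bundle of size at least 8 costs at least $8u=r^2$.

A bundle of size 7 contains a small filler, so it costs at least $7u+(r-7u)=r$. If it also contains a job, it costs at least
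$$r+1-\tfrac34r^2\ \ge\ r^2.$$
The last inequality says that $7r^2-4r-4\le0$. This quadratic is increasing for $r\ge1$ and equals $-4/121$ at $r=12/11$. ∎

Table 3 lists three partitions of the chores. A numeral denotes a filler of that size, $E$ an element job, and $D$ a dummy job. Each row uses exactly the chores in Table 2.

| Partition | The $2g$ guard positions | The $2g+q$ worker positions |
|---|---|---|
| Guard's witness | $2g\times\{4,2,1\}$ | $(g-2q)\times\{D\}$, $\ 2q\times\{E,4\}$, $\ g\times\{4,2\}$, $\ q\times\{2,2,2\}$ |
| Worker's witness | $(g-2q)\times\{D\}$, $\ 2q\times\{E,4\}$, $\ g\times\{4,4\}$ | $g\times\{4,1,1\}$, $\ (g+q)\times\{2,2,2\}$ |
| Allocation | $2g\times\{4,2,1\}$ | $(g-2q)\times\{D\}$, $\ q\times\{E,E,2\}$, $\ (g+2q)\times\{4,2\}$ |

*Table 3: Two witnesses and the intended allocation.*

**Lemma 5.** *Every guard has WMMS $r$, and every worker has WMMS 1.*

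*Proof.* In the first row of Table 3, a guard's cost for $\{4,2,1\}$ is $r$. Her costs for the other four types of bundle are $1$, $1$, $6u$ and $6u$. Since $6u\le1$, this row is a witness for her.

In the second row, each bundle in a guard position costs any worker at most $r$. The bundle $\{2,2,2\}$ costs her 1. The bundle $\{4,1,1\}$ costs her $3r/2-2/3$, which is at most 1 because $r\le10/9$. So this row is a witness for every worker.

By (1), every partition has a bundle of size at least 7. By Lemmas 3 and 4, that bundle costs every agent at least $r$, the largest weight. Hence $\mu_i\ge w_i$ for all $i$. ∎

**Theorem 2.** *For every rational $r\in(1,12/11]$, it is NP-hard to distinguish $\alpha^*=1$ from $\alpha^*\ge r$. This holds with two share values, spread $r$, and known WMMS values.*

*Proof.* Suppose that there is a perfect matching. Assign the jobs by Lemma 1 and add fillers as in the last row of Table 3. Each guard has cost $r$, and each worker corresponding to a triple has cost 1. Each auxiliary worker receives $\{4,2\}$, at cost $r/2+1/3\le1$. By Lemma 5, $\alpha^*=1$.

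Conversely, suppose that an allocation has ratio below $r$. Then workers have cost below $r$ and guards have cost below $r^2$. By Lemmas 3 and 4, their bundles have size at most 6 and 7, respectively. Equation (1) forces equality for every agent.

Lemma 4 now shows that no guard has a job, and Lemma 3 shows that no worker has a foreign job. A dummy job has size 6, so its recipient has nothing else. The assignment of jobs is therefore proper, and Lemma 1 gives a perfect matching. ∎

**Theorem 3.** *If $\mathrm P\ne\mathrm{NP}$, then $\tau(r)=r$ for every $r\in[1,12/11]$.*

*Proof.* Lemma 2 gives $\tau(r)\le r$. For $r>1$, Theorem 2 gives $\tau(r)\ge r'$ for every rational $r'\in(1,r]$. For $r=1$, a single-agent instance rules out factors below 1. ∎

## 6 The Linear Program

For $\alpha\ge1$, let $\mathcal P(\alpha)$ ask for a fractional assignment $x\ge0$ with
$$\sum_i x_{ij}=1\quad(j\in M),\qquad \sum_j c_i(j)x_{ij}\le\alpha\mu_i\quad(i\in N),$$
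where $x_{ij}=0$ whenever $c_i(j)>\alpha\mu_i$. This is the program of $\mathsf{LinPro}$ with exact WMMS values. Aziz, Chan and Li round a solution to an allocation of ratio at most $2\alpha$. The next theorem limits every possible replacement for that rounding step.

**Theorem 4.** *For every $\beta<2e/(e+1)$, there is an instance in which $\mathcal P(1)$ is feasible and $\alpha^*\ge\beta$.*

*Proof.* We may assume that $\beta$ is rational and exceeds 1. Choose the following parameters in order:

* a rational $a\in(2,e)$ with $\theta:=\frac\beta2(1+\frac1a)<1$;
* a positive integer $t$ such that $\lambda:=1+1/t$ satisfies $\epsilon:=1-a/\lambda^{t-1}>0$;
* an integer $L\ge3\lambda/\epsilon$ such that $L/\beta$ is an integer;
* an integer $K$ with $(1-\theta)K>2\beta(t+1)/a$.

The second choice is possible because $\lambda^{t-1}\to e$. Comparing successive terms shows that $\lambda^d/(d+1)$, over integers $d\ge0$, is minimized at $d=t-1$. Therefore
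$$a(d+1)\le(1-\epsilon)\,t\lambda^d\qquad(d\ge0). \tag{2}$$

*The instance.* Layer 0 has two agents of weight $t+1$. For $1\le k\le K$, layer $k$ has $L^k$ agents of weight $v_k=(\lambda/L)^k$. One special chore costs everyone $t+1$. For $1\le l\le K$, block $l$ has $m_l=2L^l/\beta$ chores. Each of them costs an agent in layer $k\ge0$
$$\beta v_k\ \text{ if } l<k,\qquad \beta v_k/2\ \text{ if } l=k,\qquad a\lambda^k/m_l\ \text{ if } l>k.$$

*The WMMS values.* The cost of the special chore equals the largest weight, so $\mu_i\ge w_i$. To build a witness for an agent in layer $k$, put that chore in one position of layer 0. For $1\le h\le K$, the remaining positions in layers $0,\dots,h-1$ have total weight
$$t+1+\sum_{l=1}^{h-1}\lambda^l=t\lambda^h.$$

Process the blocks in increasing order. Put each chore of block $l$ in any of these positions in which it fits, where $h=\max\{k,l\}$. The chore costs at most $3v_h$, and each such position has weight at least $v_hL/\lambda\ge3v_h/\epsilon$. If it fitted nowhere, the chores already placed would cost more than $(1-\epsilon)t\lambda^h$.

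However, the blocks before $k$ cost at most $2\lambda^k/(L-1)\le\lambda^k$ in total. Block $k$, if present, costs $\lambda^k$, and each later block costs $a\lambda^k$. By (2), blocks $1,\dots,h$ cost at most
$$\bigl(2+a(h-k)\bigr)\lambda^k\le a(h-k+1)\lambda^k\le(1-\epsilon)t\lambda^h.$$
So every chore fits, and $\mu_i=w_i$.

*The fractional assignment.* Give the special chore to an agent in layer 0, and divide each block $k$ evenly within layer $k$. An agent in layer $k\ge1$ has cost $v_k$ and uses only chores of cost $\beta v_k/2\le v_k$. Thus $\mathcal P(1)$ is feasible.

*Integral allocations.* Give each chore in block $l$ the price $1/m_l$, and give the special chore price zero. The total price is $K$. Suppose that an allocation has ratio below $\beta$.

An agent in layer $k\ge1$ receives nothing from earlier blocks and at most one chore from block $k$. A chore in a later block has price equal to its cost to her divided by $a\lambda^k$. The price of her bundle is therefore at most
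$$\max\left\{\frac{\beta v_k}{a\lambda^k},\ \frac1{m_k}+\frac{\beta v_k}{2a\lambda^k}\right\}=\frac{\theta}{L^k}.$$
Each agent in layer 0 receives price at most $\beta(t+1)/a$. The total allocated price is then at most $\theta K+2\beta(t+1)/a<K$, a contradiction. ∎

## 7 Conclusions

Unequal shares force a constant loss in approximating OWMMS, unless $\mathrm P=\mathrm{NP}$. For spread at most $r\le12/11$, the threshold is exactly $r$. For unrestricted shares we have not determined it: it lies between $(1+\sqrt3)/2$ and 2. A guarantee below $2e/(e+1)$ would need a stronger lower bound on $\alpha^*$ than the linear program of $\mathsf{LinPro}$ provides. Closing the general gap, and finding the largest $r$ for which $\tau(r)=r$, are left open.
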